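\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\textup{Net-Reg}}
\newcommand{\CCV}{\textup{Net-CCV}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Short Analysis of One-Point Sampling for Distributed Bandit Convex Optimization with Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits distributed bandit convex optimization with time-varying constraints, where each agent evaluates its loss and constraint functions at one point per iteration. Zhang et al.\ bounded the dynamic network regret and the network cumulative constraint violation of a primal--dual algorithm for this problem. We give a short proof of their main theorem, for the same algorithm and the full range of parameters. The proof uses two observations: the rescaled dual variable is a queue that leaks at a rate of order $1/t$, and the agents always agree up to a constant multiple of the exploration radius. What remains is the standard analysis of bandit gradient descent, applied to a penalized loss. The only result quoted is the classical one-point gradient identity. In addition, the argument lowers the static network regret bound from $\mathcal{O}(T^{3/4+g})$ to $\mathcal{O}(T^{3/4})$ while keeping the $\mathcal{O}(T^{1-g/2})$ violation bound, where $T$ is the number of iterations and $g\in(0,1/4)$.
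\end{abstract}

\section{Introduction}

In bandit convex optimization, a learner repeatedly picks a point and sees only the value of an unknown convex loss at that point. The authors of \cite{Flaxman2005} show that this one value gives an unbiased gradient of a smoothed loss. Feeding it to the online gradient descent of \cite{Zinkevich2003}, they obtain $\mathcal{O}(T^{3/4})$ regret over $T$ iterations.

Inequality constraints that need to hold only in the long run are treated in \cite{Mahdavi2012} by a primal--dual method with a regularized dual variable. The authors of \cite{Yuan2018} clip the constraint functions at zero, which lets them control the cumulative constraint violation (CCV), i.e., the sum of the violations of the individual iterations. For networks of agents, static constraints with one-point feedback on the losses are studied in \cite{Yuan2022}, time-varying coupled constraints in \cite{Yi2021}, and time-varying local constraints with full or two-point feedback in \cite{Yi2023}. A recent account of the area is \cite{Yuan2027}.

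The authors of \cite{Zhang2025} consider time-varying local constraints with one-point feedback on both the losses and the constraints. Their main result, restated below as Theorem~\ref{thm1}, bounds the dynamic network regret and the network CCV. Their proof, the only one we know of, follows the scheme of \cite{Yi2023} and imports three lemmas from \cite{Yi2021,Yi2023}. It carries a free multiplier through a joint primal--dual inequality, estimates five differently weighted sums of consensus errors, cancels them against squared increments of the iterates, and finally optimizes the multiplier.

We show that none of these steps is needed. The contributions are as follows.
\begin{itemize}
\item We prove Theorem~\ref{thm1} from a single regret inequality for a penalized loss. The network is handled once, by a pathwise bound that places all agents within a constant multiple of the exploration radius of each other. Consensus errors are then of the same order as the smoothing error and need no separate accounting. The constraints are handled by squaring and summing a one-line queue recursion. TABLE~\ref{tab1} compares the two proofs.
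\item A short additional argument removes the dual exponent from the regret bounds, for convex and for strongly convex losses (Theorem~\ref{thm2}). This also implies the second theorem of \cite{Zhang2025}.
\end{itemize}

The tools themselves are known. Virtual queues and their quadratic drift come from Lyapunov optimization \cite{Neely2010,Neely2017}, and a queue with a leak is used in \cite{Wang2024}. The work closest in method is \cite{Sinha2024}, where the regret and CCV bounds of a different, centralized, full-information algorithm are both read off from the regret on a queue-weighted surrogate loss. We borrow this viewpoint. The gradient step is analyzed as in \cite{Zinkevich2003,Flaxman2005,Yi2023}, and the reachability argument for the graph is the standard one of \cite{Nedic2009}. What we add is that the two observations above bring the algorithm of \cite{Zhang2025}, unchanged, within reach of these tools.

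\begin{table}[h]
\centering
\caption{Comparison of the two proofs of Theorem~\ref{thm1}.}
\label{tab1}
\begin{tabular}{l|l|l}
\hline
Step & Proof in \cite{Zhang2025} & This paper\\
\hline
Smoothing & losses and constraints separately & one scalar function per agent\\
Network & five weighted sums, with cancellation & one pathwise bound\\
Dual variable & drift against a free multiplier, later optimized & a queue recursion\\
Quoted results & three lemmas from \cite{Yi2021,Yi2023} & the gradient identity of \cite{Flaxman2005}\\
\hline
\end{tabular}
\end{table}

Section~II describes the problem, Section~III recalls the algorithm and states the results, and Section~IV concludes. The proofs are in the Appendix.

\textbf{Notations:} $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$ and the $1$-norm is $\|\cdot\|_1$. The unit ball and unit sphere of $\R^p$ are $\mathbb{B}^p$ and $\mathbb{S}^p$. We write $\mathcal{P}_{\mathbb{K}}$ for the projection onto $\mathbb{K}$, $[\cdot]_+$ for the componentwise positive part, and $\col(\cdot)$ for stacked vectors. Vector inequalities are componentwise. The letter $C$ denotes a nonrandom positive constant that may change from line to line. It depends only on the dimensions, the constants in the assumptions, and the exponents $g_1,g_2,g_3$, and never on $t$, $T$ or the benchmark. Both $a\lesssim b$ and $a=\mathcal{O}(b)$ mean $a\le Cb$.

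\section{Problem Formulation}

The setting is that of \cite{Zhang2025}. There are $n$ agents and a known closed convex set $\X\subseteq\R^p$. At iteration $t$, agent $i$ has a convex loss $l_{i,t}:\X\to\R$ and a constraint function $c_{i,t}:\X\to\R^{m_i}$ with convex components. It chooses $x_{i,t}\in\X$ and then learns only $l_{i,t}(x_{i,t})$ and $c_{i,t}(x_{i,t})$. It hears from agent $j$ if $(j,i)$ lies in the edge set $\mathcal{E}_t$, and it weights what it hears by a nonnegative mixing matrix $W_t$.

Let $l_t=\frac1n\sum_i l_{i,t}$, $c_t=\col(c_{1,t},\dots,c_{n,t})$ and $m=\sum_i m_i$. The set of feasible benchmarks is
\[
\mathcal{X}_T=\{y_{[T]}=(y_1,\dots,y_T)\in\X^T:\ c_t(y_t)\le \mathbf{0}_m\text{ for all }t\in[T]\},
\]
and the path-length of a benchmark is $P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|$. The performance measures are
\[
\Reg(y_{[T]})=\frac1n\sum_{j=1}^n\sum_{t=1}^T l_t(x_{j,t})-\sum_{t=1}^T l_t(y_t),\qquad
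\CCV=\frac1n\sum_{j=1}^n\sum_{t=1}^T\|[c_t(x_{j,t})]_+\|.
\]
The regret is called static if the benchmark is constant. As in the analysis of \cite{Zhang2025}, the functions, $W_t$ and $y_t$ of iteration $t$ are determined before the agents draw their random directions for that iteration. They may depend on earlier draws, in which case $P_T$ is to be read as its expectation.

\begin{assumption}\label{ass1}
There are positive constants $r,R,F_1,F_2$ such that $r\mathbb{B}^p\subseteq\X\subseteq R\mathbb{B}^p$ and, everywhere on $\X$, $|l_{i,t}|\le F_1$, $\|c_{i,t}\|\le F_1$, and $l_{i,t}$ and $c_{i,t}$ have subgradients of norm at most $F_2$.
\end{assumption}

In particular, $l_{i,t}$ and the components of $c_{i,t}$ are $F_2$-Lipschitz.

\begin{assumption}\label{ass2}
Each $W_t$ is doubly stochastic. For some $\omega\in(0,1)$, $[W_t]_{ij}\ge\omega$ whenever $i=j$ or $(j,i)\in\mathcal{E}_t$. For some integer $B\ge1$, the union of any $B$ consecutive edge sets forms a strongly connected graph on $[n]$.
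\end{assumption}

\begin{assumption}\label{ass3}
For each $T$, the set $\mathcal{X}_T$ contains a nonrandom constant benchmark $(y,\dots,y)$.
\end{assumption}

Assumption~\ref{ass3} is explicit in \cite{Yi2023}. It is implicit in \cite{Zhang2025}, where it is needed to define the static optimum and is used in the proof of the CCV bound. We use it only for the CCV, and there it cannot be dropped. Indeed, if $\X=[-1,1]$ and $c_t(x)=1-\sigma_tx$ with independent uniform signs $\sigma_t$, then $y_t=\sigma_t$ is feasible, but every algorithm has expected CCV equal to $T$.

\section{Distributed Algorithm and Performance Analysis}

\subsection{Distributed Algorithm}

Algorithm~\ref{alg1} is the algorithm of \cite{Zhang2025}. There, the search direction is written as the one-point estimator for $l_{i,t}$ plus the one-point estimator for $[c_{i,t}]_+$ applied to the dual variable $q_{i,t}$; see \cite[(9), (10), (14)]{Zhang2025}. Both use the same sample, so their sum is the one-point estimator \eqref{dir} for the penalized loss
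\begin{equation}\label{pen}
f_{i,t}(x)=l_{i,t}(x)+\langle q_{i,t},[c_{i,t}(x)]_+\rangle .
\end{equation}
The parameters are also those of \cite{Zhang2025}:
\begin{equation}\label{par}
\alpha_t=\frac{r^2}{20p^2F_1^2(t+1)^{g_1}},\quad
\beta_t=\frac{2}{t^{g_2}},\quad
\gamma_t=\frac1{t^{1-g_2}},\quad
\xi_t=\frac1{(t+1)^{g_3}},\quad
\delta_t=r\xi_t .
\end{equation}
Write $\X_t=(1-\xi_t)\X$. By convexity and Assumption~\ref{ass1}, $\X_t\subseteq\X_{t+1}$ and $\X_t+\delta_t\mathbb{B}^p\subseteq\X$.

\begin{algorithm}[h]
\caption{Distributed primal--dual algorithm with one-point sampling \cite{Zhang2025}}
\label{alg1}
\begin{algorithmic}
\STATE \textbf{Initialize:} $e_{i,1}\in\X_1$ and $q_{i,1}=\mathbf{0}_{m_i}$ for $i\in[n]$.
\FOR{$t=1,2,\dots$ and all $i\in[n]$ in parallel}
\STATE Draw $u_{i,t}$ uniformly from $\mathbb{S}^p$, independently of everything so far, and play $x_{i,t}=e_{i,t}+\delta_tu_{i,t}$.
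\STATE Observe $l_{i,t}(x_{i,t})$ and $c_{i,t}(x_{i,t})$, receive the neighbors' $e_{j,t}$, and set
\begin{align}
z_{i,t+1}&=\textstyle\sum_{j=1}^n[W_t]_{ij}e_{j,t},\label{mix}\\
\hat\omega_{i,t+1}&=(p/\delta_t)\,f_{i,t}(x_{i,t})\,u_{i,t},\label{dir}\\
e_{i,t+1}&=\mathcal{P}_{\X_{t+1}}(z_{i,t+1}-\alpha_{t+1}\hat\omega_{i,t+1}),\label{primal}\\
q_{i,t+1}&=\big[(1-\beta_{t+1}\gamma_{t+1})q_{i,t}+\gamma_{t+1}[c_{i,t}(x_{i,t})]_+\big]_+ .\label{dual}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Network Regret and CCV}

The following is the main theorem of \cite{Zhang2025}.

\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{ass1}--\ref{ass3} hold, and run Algorithm~\ref{alg1} with \eqref{par}, where $g_1\in(0,1)$, $g_2\in(0,g_1/4)$ and $g_3\in(g_2,(g_1-2g_2)/2)$. For every $T\ge1$ and every $y_{[T]}\in\mathcal{X}_T$,
\begin{align}
\E[\Reg(y_{[T]})]&=\mathcal{O}\big(T^{\max\{g_1,\,1-g_1+2g_2+2g_3,\,1+g_2-g_3\}}+T^{g_1}P_T\big),\label{reg}\\
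\E[\CCV]&=\mathcal{O}\big(T^{1-g_2/2}\big).\label{ccv}
\end{align}
\end{theorem}
The proof occupies Appendices~A and~B.

\begin{remark}
The three exponents in \eqref{reg} are the usual costs of bandit gradient descent on losses of size $t^{g_2}$: the distance to the benchmark, the variance of the estimator, and the smoothing bias. The regret on the penalized losses \eqref{pen} is the true regret plus the total penalty paid, up to consensus errors. Discarding the penalty gives \eqref{reg}. Discarding the true regret instead shows that the total penalty is $\mathcal{O}(T)$, which keeps the queue short and gives \eqref{ccv}.
\end{remark}

If the penalty is kept rather than discarded, it pays for the growth of the dual variable, and $g_2$ disappears from the regret.

\begin{theorem}\label{thm2}
Suppose that Assumptions~\ref{ass1}--\ref{ass3} hold, and run Algorithm~\ref{alg1} with \eqref{par}, where $0<g_2\le g_3$ and $g_2+2g_3<g_1<1$. Then \eqref{ccv} holds, and for every $T\ge1$ and every $y_{[T]}\in\mathcal{X}_T$,
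\begin{equation}\label{reg2}
\E[\Reg(y_{[T]})]=\mathcal{O}\big(T^{\max\{g_1,\,1-g_1+2g_3,\,1-g_3\}}+T^{g_1}P_T\big).
\end{equation}
If all $l_{i,t}$ are $\mu$-strongly convex for some $\mu>0$, then $g_1$ can be deleted from the maximum, with a constant that also depends on $\mu$.
\end{theorem}
The proof is in Appendix~C. Substituting particular exponents gives the following static bounds.

\begin{corollary}\label{cor1}
Let $g_2=g\in(0,1/4)$ in Theorem~\ref{thm2}, so that the expected network CCV is $\mathcal{O}(T^{1-g/2})$. With $g_1=3/4$ and $g_3=1/4$, the expected static network regret is $\mathcal{O}(T^{3/4})$. For strongly convex losses, with $g_1=1-3\varepsilon$, $g_3=1/3-\varepsilon$ and any $\varepsilon\in(0,1/12]$, it is $\mathcal{O}(T^{2/3+\varepsilon})$.
\end{corollary}

\begin{remark}
The range of exponents in Theorem~\ref{thm2} contains that of Theorem~\ref{thm1}, so its strongly convex part implies \cite[Theorem~2]{Zhang2025}. For the same CCV, the static bounds stated in \cite{Zhang2025} are $\mathcal{O}(T^{3/4+g})$ and $\mathcal{O}(T^{2/3+4g/3})$. The latter is stated for a stepsize with $g_1=1$, which lies outside both theorems and is not treated here. We make no claim that the rates of Corollary~\ref{cor1} are optimal among all algorithms.
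\end{remark}

\section{Conclusions}

We gave a short proof of the network regret and CCV bounds of \cite{Zhang2025}. It treats the algorithm as bandit gradient descent on a penalized loss, in which the disagreement between agents is no larger in order than the exploration radius and the penalty weight is a rescaled leaky queue. The same inequality also yields smaller regret bounds for the unchanged algorithm.

\appendix

\subsection{Useful Lemmas}

The exponents in both theorems satisfy $0<g_2\le g_3$ and $g_2+2g_3<g_1<1$, and the lemmas need nothing more. Denote
\[
q_t=\col(q_{1,t},\dots,q_{n,t}),\quad
v_t=\col\big([c_{1,t}(x_{1,t})]_+,\dots,[c_{n,t}(x_{n,t})]_+\big),\quad
Q_t=q_t/\gamma_t,\quad
\kappa_t=1+\|q_t\| .
\]
The vectors $q_t$, $v_t$ and $Q_t$ are nonnegative, and $\|v_t\|^2\le nF_1^2$. Hence $f_{i,t}$ is convex and $C\kappa_t$-Lipschitz, with $|f_{i,t}|\le F_1\kappa_t$. By \eqref{dir},
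\begin{equation}\label{size}
\|\hat\omega_{i,t+1}\|\le pF_1\kappa_t/\delta_t .
\end{equation}

The first lemma is a form of the divergence theorem.

\begin{lemma}[\cite{Flaxman2005}]\label{lem1}
Let $f:\R^p\to\R$ be Lipschitz and $\delta>0$. Let $b$ and $u$ be uniform on $\mathbb{B}^p$ and $\mathbb{S}^p$, respectively. Then $\hat f(x)=\E[f(x+\delta b)]$ is differentiable, and $\nabla\hat f(x)=(p/\delta)\,\E[f(x+\delta u)u]$.
\end{lemma}

We next identify the rescaled dual variable as a leaky queue.

\begin{lemma}\label{lem2}
We have $Q_1=\mathbf{0}_m$ and
\begin{equation}\label{queue}
Q_{t+1}=\rho_tQ_t+v_t,\qquad\text{where}\quad \frac{t-1}{t+1}\le\rho_t\le\frac{t-1}{t}.
\end{equation}
In particular, $\kappa_t\lesssim t^{g_2}$.
\end{lemma}
\begin{proof}
Since $1-\beta_{t+1}\gamma_{t+1}=\frac{t-1}{t+1}\ge0$, the outer $[\cdot]_+$ in \eqref{dual} has no effect. Dividing \eqref{dual} by $\gamma_{t+1}$ gives \eqref{queue} with $\rho_t=\frac{t-1}{t+1}\big(\frac{t+1}{t}\big)^{1-g_2}$. As $\rho_t\le1$, we get $\|Q_t\|\lesssim t$ and so $\|q_t\|\lesssim t^{g_2}$.
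\end{proof}

The agents agree at the scale at which they explore.

\begin{lemma}\label{lem3}
On every sample path and for all $i,j,t$, we have $\|z_{i,t+1}-e_{i,t}\|\lesssim\delta_t$ and $\|x_{i,t}-x_{j,t}\|\lesssim\delta_t$.
\end{lemma}
\begin{proof}
It suffices to show that $d_t=\max_{i,j}\|e_{i,t}-e_{j,t}\|\lesssim\delta_t$. Since $z_{i,t+1}\in\X_{t+1}$ and projections are nonexpansive, \eqref{primal}, \eqref{size} and Lemma~\ref{lem2} give
\[
\|e_{i,t+1}-z_{i,t+1}\|\le\alpha_{t+1}\|\hat\omega_{i,t+1}\|\lesssim t^{g_2+g_3-g_1}\lesssim\delta_t .
\]
Let $K=nB$ and $\Phi=W_{t+K-1}\cdots W_t$. Averaging does not enlarge these errors, so $e_{i,t+K}$ is within $C\delta_t$ of $\sum_j[\Phi]_{ij}e_{j,t}$.

Consider the agents that can be reached from agent $1$, starting at iteration $t$, by staying put or crossing one current edge in each iteration. By Assumption~\ref{ass2}, this set grows every $B$ iterations until it is $[n]$. Thus $[\Phi]_{i1}\ge\omega^K$ for all $i$, and $\sum_j[\Phi]_{ij}e_{j,t}=\omega^Ke_{1,t}+(1-\omega^K)w_i$ for some $w_i$ in the convex hull of the $e_{j,t}$. It follows that
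\[
d_{t+K}\le(1-\omega^K)d_t+C\delta_t .
\]
Since $\delta_t/\delta_{t+K}\to1$, there is $\lambda<1$ such that $d_{t+K}/\delta_{t+K}\le\lambda d_t/\delta_t+C$ for all $t$ beyond a fixed index. Before that index we use $d_t\le2R$. Hence $d_t/\delta_t$ is bounded.
\end{proof}

\subsection{The Proof of Theorem 1}

Both bounds come from the following estimate of the regret on the penalized losses.

\begin{lemma}\label{lem4}
For every $T\ge1$ and every $y_{[T]}\in\mathcal{X}_T$,
\begin{equation}\label{key}
\E\Big[\Reg(y_{[T]})+\frac1n\sum_{t=1}^T\langle q_t,v_t\rangle\Big]
\lesssim T^{g_1}+T^{g_1}P_T+\sum_{t=1}^T\E\big[\kappa_t\,t^{-g_3}+\kappa_t^2\,t^{2g_3-g_1}\big].
\end{equation}
\end{lemma}
\begin{proof}
Set $y_{T+1}=y_T$, $\hat y_t=(1-\xi_t)y_t\in\X_t$, and
\[
D_t=\frac1n\sum_{i=1}^n\|e_{i,t}-\hat y_t\|^2\le4R^2,\qquad
I_t=\frac1n\sum_{i=1}^n\langle\hat\omega_{i,t+1},z_{i,t+1}-\hat y_t\rangle .
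\]
We bound $I_t$ from below by convexity and from above by the update rule.

Let $\E_t$ be the expectation given everything determined before the draws of iteration $t$. This fixes $f=f_{i,t}$, $e_{i,t}$, $z_{i,t+1}$ and $y_t$. Extend $f$ to $\R^p$ as $f\circ\mathcal{P}_\X$, and let $\hat f$ be as in Lemma~\ref{lem1} with $\delta=\delta_t$. Then $\hat f$ is $C\kappa_t$-Lipschitz, $|\hat f-f|\lesssim\kappa_t\delta_t$, and $\hat f$ is convex on $\X_t$ because $\X_t+\delta_t\mathbb{B}^p\subseteq\X$. Therefore
\begin{align}
\E_t\langle\hat\omega_{i,t+1},z_{i,t+1}-\hat y_t\rangle
&=\langle\nabla\hat f(e_{i,t}),z_{i,t+1}-\hat y_t\rangle\nonumber\\
&\ge\hat f(e_{i,t})-\hat f(\hat y_t)-C\kappa_t\delta_t\label{cvx}\\
&\ge f_{i,t}(x_{i,t})-f_{i,t}(y_t)-C\kappa_t\delta_t,\nonumber
\end{align}
where the equality is Lemma~\ref{lem1}, the first inequality uses convexity and $\|z_{i,t+1}-e_{i,t}\|\lesssim\delta_t$ from Lemma~\ref{lem3}, and the second uses $\|x_{i,t}-e_{i,t}\|=\delta_t$ and $\|\hat y_t-y_t\|\le R\xi_t$. Feasibility gives $f_{i,t}(y_t)=l_{i,t}(y_t)$, and Lemma~\ref{lem3} gives $l_{i,t}(x_{i,t})\ge l_{i,t}(x_{j,t})-C\delta_t$ for every $j$. Averaging over $i$ and $j$, we obtain
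\begin{equation}\label{low}
\E\Big[\frac1n\sum_{j=1}^nl_t(x_{j,t})-l_t(y_t)+\frac1n\langle q_t,v_t\rangle\Big]\le\E[I_t+C\kappa_t\delta_t].
\end{equation}

Since $\hat y_t\in\X_{t+1}$, \eqref{primal} gives $\|e_{i,t+1}-\hat y_t\|^2\le\|z_{i,t+1}-\hat y_t-\alpha_{t+1}\hat\omega_{i,t+1}\|^2$. Expand the right side and average over $i$. The average of $\|z_{i,t+1}-\hat y_t\|^2$ is at most $D_t$, because $\|\cdot\|^2$ is convex and $W_t$ is doubly stochastic. The average of the left side is at least $D_{t+1}-4R\|\hat y_{t+1}-\hat y_t\|$, because all the points lie in $R\mathbb{B}^p$. With \eqref{size}, this yields
\begin{equation}\label{up}
I_t\le\frac{D_t-D_{t+1}}{2\alpha_{t+1}}+\frac{2R\|\hat y_{t+1}-\hat y_t\|}{\alpha_{t+1}}+C\kappa_t^2\,t^{2g_3-g_1}.
\end{equation}
The middle term is $\lesssim T^{g_1}\|y_{t+1}-y_t\|+t^{-g_3}$, since $\|\hat y_{t+1}-\hat y_t\|\le\|y_{t+1}-y_t\|+R(\xi_t-\xi_{t+1})$ and $\xi_t-\xi_{t+1}\le t^{-1-g_3}$. For the first term, summation by parts gives
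\begin{equation}\label{tel}
\sum_{t=1}^T\frac{D_t-D_{t+1}}{\alpha_{t+1}}
\le\frac{D_1}{\alpha_1}+\sum_{t=1}^T\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)D_t
\le\frac{4R^2}{\alpha_{T+1}}\lesssim T^{g_1}.
\end{equation}
Inserting \eqref{up} in \eqref{low} and summing over $t\in[T]$ proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(\textbf{i}) By Lemma~\ref{lem2}, the right side of \eqref{key} is
\begin{equation}\label{rhs}
\lesssim T^{g_1}+T^{g_1}P_T+T^{1+g_2-g_3}+T^{1-g_1+2g_2+2g_3}.
\end{equation}
Since $\langle q_t,v_t\rangle\ge0$, this proves \eqref{reg}.

(\textbf{ii}) Take the constant benchmark of Assumption~\ref{ass3}. Then $P_T=0$, all exponents in \eqref{rhs} are less than $1$, and $\Reg\ge-2F_1T$. Thus \eqref{key} gives
\begin{equation}\label{paid}
\sum_{t=1}^T\E\langle q_t,v_t\rangle\lesssim T\qquad\text{for every }T\ge1 .
\end{equation}
Squaring \eqref{queue} gives
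\begin{equation}\label{drift}
\|Q_{t+1}\|^2\le\Big(1-\frac1t\Big)\|Q_t\|^2+\frac{2}{\gamma_t}\langle q_t,v_t\rangle+nF_1^2 .
\end{equation}
Sum over $t\in[T]$ and use $1/\gamma_t\le T^{1-g_2}$ and \eqref{paid}. We get $\E\|Q_{T+1}\|^2\lesssim T^{2-g_2}$ for every $T$, and hence $\E\|Q_t\|_1\lesssim t^{1-g_2/2}$ for every $t$.

Summing \eqref{queue} itself gives $\sum_{t=1}^Tv_t=Q_{T+1}+\sum_{t=1}^T(1-\rho_t)Q_t$: whatever entered the queue is still there or has leaked out. All these vectors are nonnegative and $1-\rho_t\le2/t$, so
\[
\sum_{t=1}^T\E\|v_t\|_1\le\E\|Q_{T+1}\|_1+\sum_{t=1}^T\frac2t\,\E\|Q_t\|_1\lesssim T^{1-g_2/2}.
\]
Finally, Lemma~\ref{lem3} gives $\|[c_t(x_{j,t})]_+\|\le\|v_t\|_1+C\delta_t$ for every $j$, and $\sum_{t=1}^T\delta_t\lesssim T^{1-g_3}\le T^{1-g_2/2}$. This proves \eqref{ccv}.
\end{proof}

\subsection{The Proof of Theorem 2}

This part is not needed for Theorem~\ref{thm1}. We let the leak absorb the terms of \eqref{key} that contain $q_t$, which is the role of the dual regularizer in \cite{Mahdavi2012}.

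Multiply \eqref{drift} by $\gamma_t$, use $\gamma_{t+1}\le\gamma_t$ and $\gamma_t\|Q_t\|^2/t=t^{-g_2}\|q_t\|^2$, and sum over $t\in[T]$. This gives
\begin{equation}\label{leak}
\sum_{t=1}^Tt^{-g_2}\|q_t\|^2\le2\sum_{t=1}^T\langle q_t,v_t\rangle+CT^{g_2}.
\end{equation}
Let $C_0$ be the constant implicit in \eqref{key}. By Young's inequality and $g_2\le g_3$,
\[
C_0\kappa_tt^{-g_3}\le\frac{1}{8n}t^{-g_2}\|q_t\|^2+Ct^{-g_3}.
\]
Since $g_2+2g_3<g_1$, we have $2C_0t^{2g_3-g_1}\le t^{-g_2}/(8n)$ beyond a fixed index. Before that index $\kappa_t$ is bounded, by Lemma~\ref{lem2}. As $\kappa_t^2\le2+2\|q_t\|^2$, it follows that for all $t$,
\[
C_0\kappa_t^2t^{2g_3-g_1}\le\frac{1}{8n}t^{-g_2}\|q_t\|^2+Ct^{2g_3-g_1}.
\]
Insert these two bounds and \eqref{leak} in \eqref{key}, and note that $g_2<1-g_3$. The result is
\begin{equation}\label{key2}
\E\Big[\Reg(y_{[T]})+\frac1{2n}\sum_{t=1}^T\langle q_t,v_t\rangle\Big]
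\lesssim T^{g_1}+T^{g_1}P_T+T^{1-g_3}+T^{1-g_1+2g_3}.
\end{equation}
This proves \eqref{reg2}. For a constant benchmark it also gives \eqref{paid}, from which \eqref{ccv} follows exactly as before.

Now let the losses be $\mu$-strongly convex. Then $\hat f$ is $\mu$-strongly convex on $\X_t$, so the lower bound \eqref{cvx} gains the term $\frac\mu2\|e_{i,t}-\hat y_t\|^2$, and $I_t$ can be replaced by $I_t-\frac\mu2D_t$ in \eqref{low}. The coefficient of $D_t$ in the middle expression of \eqref{tel} thus becomes $1/\alpha_{t+1}-1/\alpha_t-\mu$. Because $g_1<1$, it is negative beyond a fixed index, so that expression is bounded above by a constant. Hence the first term $T^{g_1}$ on the right of \eqref{key} and \eqref{key2} can be replaced by $1$, which completes the proof.\hfill$\square$

\end{document}
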